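# A universal cascade of switchings at the collapse of second-order singular arcs, with application to DC/AC converters

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal controls with a singular arc of order two typically switch infinitely often, and this chattering survives small perturbations. We determine how it disappears when a parameter drives the length of the singular arc through zero. We consider analytic single-input problems of intrinsic order two, under the strict Kelley condition, with an unsaturated singular control and a nondegenerate shooting equation whose arc length crosses zero transversally. We prove that the extremal continues as a bang-bang extremal with finitely many switchings. Their number grows in steps of two, across parameter windows of vanishing relative width that accumulate geometrically. The ratio depends only on the value of the singular control, and equals Fuller's constant 4.1301… when that value is zero.

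We then treat optimal voltage tracking in an inverter with an arbitrary RLC filter. For a square-wave reference below the supply voltage, all the hypotheses hold, with the period as parameter. For a sinusoidal reference, the cascade occurs in the modulation index, with ratio $(4.1301\ldots)^{1/\nu}$ for a rational $\nu\ge1$ that we do not determine.

**Keywords** chattering, Fuller phenomenon, singular arc, bifurcation, periodic optimal control, inverter

## 1 Introduction

When a bounded input enters the dynamics and the cost linearly, optimal controls consist of bang arcs and singular arcs. Fuller [2] discovered that a singular arc of order two can be reached through infinitely many switchings in finite time, and Marchal [3] developed the theory of such arcs. Kupka [4] and Zelikin and Borisov [5] proved that the phenomenon is stable, and constructed the manifolds of chattering extremals. Later works address its generic complexity [6], its regularisation [7], and its occurrence in aerospace and quantum control [8, 9].

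These results concern extremals that do chatter. In a family of problems, however, some members chatter while others switch only a few times. To our knowledge, the transition between the two regimes has not been described.

The question arises in the work of Moretti, Zaccarian and Blanchini [1] on bandlimited periodic optimisation. They compute the input of a saturated inverter that best tracks a sinusoid. Their time-domain solution shows two short bursts of switchings, which are absent with ten harmonics and reappear with sixty. The origin of the bursts, and thus the structure of the control that the Fourier method approximates, is left open.

This paper describes the transition caused by the collapse of a singular arc. The shooting equations for a chattering extremal still make sense when the length $\sigma$ of its singular arc is negative. We show that a solution with small $\sigma<0$ corresponds to a true extremal with about $4\log(1/|\sigma|)/\log\Lambda$ switchings, where $\Lambda$ depends only on the singular control. We also locate the values of $\sigma$ at which the number of switchings changes, and identify the limiting shape of the burst (Theorem 1). The hypotheses are analyticity, intrinsic order two, the strict Kelley condition, an unsaturated singular control, nondegeneracy and transversality.

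For the inverter of [1], we verify these hypotheses for every filter and every square-wave reference below the supply voltage (Theorem 2). For a sinusoid, we prove that the cascade occurs for every filter, but leave one exponent undetermined (Theorem 3).

The self-similar solution of Sect. 3.1 is classical [2, 3]. The blow-up of the return map and the family of chattering arcs in Sect. 4.1 come from [4, 5]. The new ingredients are a complete parametrisation of the extremals that narrowly miss the singular surface, and a monotonicity property that counts their bifurcations. Geometric cascades are familiar in other settings, such as period doubling [10] and impact oscillators [11].

Sect. 2 states the problem, Sect. 3 solves a scale-invariant model, and Sect. 4 proves the general result. The inverter is treated in Sect. 5, and Sect. 6 lists what remains open.

## 2 Boundary value problems with a collapsing singular arc

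### 2.1 System model

Consider an optimal control problem with a scalar input $|u|\le1$. The dynamics and the running cost are affine in $u$, and analytic in the state, the time and a real parameter $\mu$. The Hamiltonian has the form $H_0+u\phi$, and the maximum principle gives $u\in\operatorname{Sgn}\phi$, where $\operatorname{Sgn}0=[-1,1]$.

*Intrinsic order two* means that $u$ is absent from the first three derivatives of the switching function $\phi$. The *strict Kelley condition* says that its coefficient in the fourth is negative. The jet $z=(\phi,\dot\phi,\ddot\phi,\dddot\phi)$ can then be completed to local coordinates $\xi=(z,w)$ [5]. Choosing $w\in\mathbb R^d$ constant along the vector field that multiplies $u$, we obtain

$$\phi^{(4)}=\alpha(z,w)-\beta(z,w)u,\qquad \dot w=g(z,w),\qquad u\in\operatorname{Sgn}\phi, \tag{1}$$

with $\alpha,\beta,g$ analytic and $\beta>0$. Both $t$ and $\mu$ are included among the components of $w$. Only the form (1) is used below.

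Uniform limits of solutions of (1) are solutions. Where $z\ne0$, the jet fixes the sign of $\phi$ just before and just after the current time. Hence, as long as $z\neq0$, the zeros of $\phi$ are isolated, and solutions are unique and depend continuously on their initial data.

Singular arcs lie in $\{z=0\}$ and follow the flow $S^\sigma$ of $\dot w=g(0,w)$. We work near a point $(0,w_*)$ with $t=\mu=0$, scale $\phi$ so that $\beta(0,w_*)=1$, and put $g_*=g(0,w_*)$. The singular control is assumed unsaturated:

$$a:=\alpha(0,w_*)\in(-1,1).$$

### 2.2 Problem formulation

**Problem 1** *Given $\mu$, find a solution of (1) on $[-\delta,\delta]$ such that $\mathcal B(\xi(-\delta),\xi(\delta))=0$, where $\mathcal B$ is a $C^1$ map with values in $\mathbb R^{d+2}$.*

Endpoint or periodicity conditions on a longer horizon take this form when the switchings outside $[-\delta,\delta]$ are simple and interior to the horizon, since the outer flow can be absorbed into $\mathcal B$.

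**Assumption 1** *For $\mu=0$, Problem 1 has a solution $\xi_*$ with $\xi_*(0)=(0,w_*)$. The zeros of $\phi_*$ other than $t=0$ are simple and different from $\pm\delta$.*

Thus $\xi_*$ has a singular arc of length zero. The behaviour that we will find near it is the following.

**Definition 1** *A family of solutions, each labelled by a number $\varepsilon>0$, follows a cascade of ratio $\Lambda>1$ if there are an integer $N_0$, a decreasing sequence $\varepsilon_k$ with $\varepsilon_{k+2}=\varepsilon_k/\Lambda$, and numbers $\eta_k\to0$, with this property. For large $k$, whenever*

$$(1+\eta_k)\,\varepsilon_{k+1}\le\varepsilon\le(1-\eta_k)\,\varepsilon_k,$$

*the function $\phi$ has exactly $N_0+2k$ zeros in $[-\delta,\delta]$, all simple.*

A *$k$-th threshold* is any parameter value whose label lies in the excluded window around $\varepsilon_k$. Limits of ratios of thresholds do not depend on this choice.

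## 3 The scale-invariant model

Freezing the coefficients of (1) gives

$$\Phi''''=a-u,\qquad u\in\operatorname{Sgn}\Phi. \tag{2}$$

This equation is invariant under translations, time reversal and the scalings $\Phi(s)\mapsto\ell^{-4}\Phi(\ell s)$. We write $Z$ for the jet of $\Phi$, and measure jets by $\|Z\|=\max_{0\le i\le3}|\Phi^{(i)}|^{1/(4-i)}$.

Let $W(\Phi)=\Phi'\Phi''-\Phi\Phi'''$. For solutions $\Phi,\tilde\Phi$ of (2), differentiation and the monotonicity of $\operatorname{Sgn}$ give

$$W(\Phi)'=(\Phi'')^2+|\Phi|-a\Phi,\qquad W(\Phi-\tilde\Phi)'\ge(\Phi''-\tilde\Phi'')^2. \tag{3}$$

In particular, $W(\Phi)$ increases strictly wherever $Z\ne0$.

### 3.1 The switching map

Suppose that an arc of sign $\kappa=\pm1$ starts from a zero at $s=0$. With $\gamma=1-\kappa a>0$, it has the form

$$24\,\kappa\Phi(s)=Y_3s+Y_2s^2+Y_1s^3-\gamma s^4.$$

If $Y_2,Y_3\ge0$, the arc ends at the unique positive root $h$. Put $p_j=Y_jh^{-j}/\gamma$, so that $p_1+p_2+p_3=1$. Differentiating at $s=h$ gives the coefficients of the next arc:

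$$Y_i^+=\sum_jM_{ij}h^{i-j}Y_j=\gamma h^i(Mp)_i,\qquad M=\begin{bmatrix}3&4&4\\3&5&6\\1&2&3\end{bmatrix}. \tag{4}$$

The first entry of each row is the smallest, so $(Mp)_i\ge M_{i1}$. Hence $Y^+>0$ componentwise, whatever the sign of $Y_1$.

A zero with $\Phi'>0$ is called *upward*. Two steps of (4) define the *return map* on upward zeros with $Y>0$.

**Proposition 1** *There are $\Lambda=\Lambda(a)>1$ and a solution $F$ of (2) that vanishes for $s\le0$, satisfies $F(\Lambda s)=\Lambda^4F(s)$, and has upward zeros exactly at $\Lambda^j$, $j\in\mathbb Z$. Modulo scaling, $F$ gives a globally attracting fixed point of the return map, with multipliers of moduli $\Lambda^{-4}$ and $\Lambda^{-5}$. If $a=0$, then $\Lambda=\lambda^2$ and $F(\lambda s)=-\lambda^4F(s)$, where*

$$(\lambda^2+1)^2=3\lambda(\lambda+1)^2,\qquad\lambda=4.1301\ldots \tag{5}$$

The proof starts from the fact that (4) preserves order on $\{Y>0\}$. Differentiating $\gamma=\sum_jY_jh^{-j}$, we find

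$$\frac{\partial Y_i^+}{\partial Y_j}=h^{i-j}\left[M_{ij}+\frac{\sum_k(i-k)M_{ik}p_k}{\sum_kkp_k}\right].$$

The fraction is at least $-8/3$, $-2$ and $0$ for $i=1,2,3$ respectively, so every derivative is positive.

In the variables $y_i=(\log Y_i)/i$, scaling amounts to adding a constant to all components. The Jacobian of the return map is therefore a positive stochastic matrix. By (4), the image of the map lies in a ball of the seminorm $\max_iy_i-\min_iy_i$. On that convex ball, the entries of the Jacobian have a positive lower bound, so the map contracts the seminorm. (This argument is standard in nonlinear Perron–Frobenius theory [12].)

Thus there is a unique fixed point modulo scaling, and it attracts every orbit. Let $\Lambda$ be its dilation factor. Since $W$ is positive at these zeros and increases, $\Lambda>1$. Backwards in time, the arcs shrink geometrically to a point, which gives $F$.

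To find the multipliers, observe that $E=\Phi'\Phi'''-\frac12(\Phi'')^2+|\Phi|-a\Phi$ is conserved. At a zero, $288E=3Y_1Y_3-Y_2^2$. This has scaling weight 4, so it vanishes at the fixed point. The function $E/Y_1^4$ has nonzero differential there, and the return map multiplies that differential by $\Lambda^{-4}$.

Moreover, the flow of (2) preserves volume on each side of $\{\Phi=0\}$. The return map therefore preserves the flux $Y_3\,dY_1dY_2dY_3$, which has weight 9. The product of the two multipliers thus has modulus $\Lambda^{-9}$.

If $a=0$, the same argument applies to a single step, with dilation factor $\lambda$. The condition $E=0$ gives $p\propto(1,3x,3x^2)$. The equations $(Mp)_i=\lambda^ip_i$ then give $\lambda=3(1+2x)^2$ and $\lambda^2x=(1+2x)(1+3x)$. Eliminating $x$ yields (5). ∎

### 3.2 Solutions that miss the origin

We say that a solution *escapes* if it has a zero with $Y>0$. Put $F_\rho(s)=\rho^4F(s/\rho)$. The *phase* $\rho>0$ matters only modulo powers of $\Lambda$.

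**Proposition 2** *A solution escapes if $Z\ne0$ and $W\ge0$ at some time, or if $\inf_{s\ge0}\|Z(s)\|>0$. For an escaping solution, there are $\rho>0$ and $\tau\in\mathbb R$ such that its upward zeros are $s_j=\tau+\rho\Lambda^j+o(1)$ and*

$$\Phi^{(i)}(\tau+\rho\Lambda^j)=F_\rho^{(i)}(\rho\Lambda^j)+O(\Lambda^{(1-i)j}),\qquad0\le i\le3, \tag{6}$$

*as $j\to\infty$. The phase $\rho$ and the time $\tau$ depend continuously on the initial jet.*

In the first case, $W>0$ at all later times. Every arc ends, because $\kappa\Phi''''=-\gamma$ on it. At the next zero, $W>0$ gives $Y_2,Y_3>0$, and (4) shows that the solution escapes. In the second case, scaling and compactness give $W(s+\|Z(s)\|)-W(s)\ge c\|Z(s)\|^5$ with $c>0$, so $W$ eventually becomes positive.

Now let $\hat r_j=\Phi'''(s_j)/F'''(1)$. By Proposition 1, the jet at $s_j$, modulo scaling, is within $O(\Lambda^{-3j})$ of the fixed point. Hence

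$$\hat r_{j+1}=\Lambda\hat r_j\,(1+O(\Lambda^{-3j})),\qquad s_{j+1}-s_j=(\Lambda-1)\hat r_j\,(1+O(\Lambda^{-3j})).$$

It follows that, for some $\rho$ and $\tau$,

$$\hat r_j=\rho\Lambda^j+O(\Lambda^{-2j}),\qquad s_j-\hat r_j=\tau+O(\Lambda^{-2j}). \tag{7}$$

A relative error $O(\Lambda^{-3j})$ in the jet and a time shift $O(\Lambda^{-2j})$ both produce the error stated in (6). All estimates are locally uniform in the initial jet, which gives continuity. ∎

Call a solution *passing* if $\inf_{\mathbb R}\|Z\|>0$. By the proof above, $W$ then changes sign exactly once. Conversely, (3) shows that the solution through a nonzero jet with $W=0$ is passing.

A passing solution escapes in both time directions. In the sense of (6), it is asymptotic to $F_{\rho_+}(s-\tau_+)$ at $+\infty$ and to $F_{\rho_-}(\tau_--s)$ at $-\infty$. We define its *overlap* by

$$\varepsilon(\Phi)=\tau_--\tau_+.$$

If it were negative, $-\varepsilon(\Phi)$ would be the length of a singular arc joining the two asymptotes. The next result says that passing solutions correspond exactly to the arcs of negative length.

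**Proposition 3** *The map $\Phi\mapsto(\rho_-,\rho_+,\tau_-,\tau_+)$ is a homeomorphism from the set of passing solutions onto the set of all pairs of phases and pairs of times with $\tau_->\tau_+$.*

Suppose that two solutions of (2) have the same four data, and let $\Delta$ be their difference. By (6), $W(\Delta)\to0$ along sequences tending to $+\infty$ and to $-\infty$. By (3), $\Delta''\equiv0$. The two controls then agree, so the solutions share infinitely many zeros, and the affine function $\Delta$ vanishes. This proves injectivity.

It also proves that $\tau_->\tau_+$. Otherwise $F_{\rho_-}(\tau_--s)+F_{\rho_+}(s-\tau_+)$ would be a solution with the same data, and it is not passing.

Modulo translations and scalings, passing solutions correspond to the points of the Euclidean unit sphere on which $W=0$. The form $W$ has signature $(2,2)$, so this set is a torus. It is mapped continuously and injectively into the torus of phases $(\rho_-/\varepsilon,\rho_+/\varepsilon)$. By invariance of domain, the map is a homeomorphism. Restoring translations and scalings completes the proof. ∎

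### 3.3 Creation of switchings

Fix numbers $\rho_\pm>0$, and let $\Phi_\varepsilon$ be the passing solution with data $(\rho_-,\rho_+,0,-\varepsilon)$. For large $j$, count its zeros from the one near $-\rho_-\Lambda^j$ to the one near $-\varepsilon+\rho_+\Lambda^j$. The result is $N(\varepsilon)+4j$, with $N(\varepsilon)$ independent of $j$. By Proposition 3,

$$\Phi_{\varepsilon/\Lambda}(s)=\Lambda^{-4}\Phi_\varepsilon(\Lambda s),\qquad N(\varepsilon/\Lambda)=N(\varepsilon)+4. \tag{8}$$

**Proposition 4** *The values of $\varepsilon$ for which $\Phi_\varepsilon$ has a multiple zero form a decreasing sequence $(\varepsilon_k)_{k\in\mathbb Z}$ with $\varepsilon_{k+2}=\varepsilon_k/\Lambda$. On $(\varepsilon_{k+1},\varepsilon_k)$ we have $N(\varepsilon)=\mathrm{const}+2k$. If $a=0$, then $\varepsilon_{k+1}=\varepsilon_k/\lambda$.*

Since $W$ vanishes at a multiple zero, a passing solution has at most one, which we place at $s=0$. Modulo scaling, the pairs $(\Phi''(0),\Phi'''(0))\ne0$ form a circle $\mathcal C$. The function $G=\log(\rho_+/\rho_-)$, taken modulo $\log\Lambda$, is continuous on $\mathcal C$. We claim that it takes every value exactly twice.

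Consider the half of $\mathcal C$ where $\kappa\Phi''(0)>0$. Between the two neighbouring zeros,

$$24\,\kappa\Phi=\gamma s^2(h_+-s)(s+h_-).$$

Normalise $h_\pm=e^{\pm x}$, and put $A=e^{-2x}$. By (4), the coefficients at $s=h_+$ are

$$Y=\gamma\,\big(3h_++h_-,\ \ 3h_+^2+2h_+h_-,\ \ h_+^3+h_+^2h_-\big).$$

Their logarithmic coordinates satisfy

$$\frac{dy_i}{dx}=1-\frac{2A}{3+iA}\ \ge\ \frac{3-A}{3+A},\qquad i=1,2,3.$$

By (7), a lift of $\log\rho_+$ is given by a function $\mathcal R(y)$ that is, up to constants, a limit of first components of iterates of (4). Thus $\mathcal R$ is nondecreasing in each variable and commutes with the addition of constants. Consequently $x\mapsto\mathcal R(y(x))$ is Lipschitz, with derivative at least $(3-A)/(3+A)$.

By time reversal, $G(x)=\mathcal R(y(x))-\mathcal R(y(-x))$. Almost everywhere, therefore,

$$G'(x)\ge\frac{3-A}{3+A}+\frac{3A-1}{3A+1}=\frac{16A}{(3+A)(3A+1)}>0. \tag{9}$$

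It remains to find the total increase of $G$. Let $\Phi^\kappa$ have jet $(0,0,0,\kappa)$ at the origin, and let $s_j^\kappa$ be its $j$-th positive zero. As $x$ increases, the half $\kappa$ runs from $\Phi^{-\kappa}$ to $\Phi^\kappa$. The two halves are thus oriented consistently.

The lift $G(x)$ is the limit of the logarithm of the ratio between the distances to the $j$-th zeros on the right and on the left. As $x\to+\infty$, the first zero on the left merges with the origin, and $\Phi^\kappa(-s)=\Phi^{-\kappa}(s)$. Hence

$$G(\pm\infty)=\pm G_\kappa,\qquad G_\kappa=\lim_{j\to\infty}\log\big(s_{j+1}^\kappa/s_j^{-\kappa}\big).$$

Now $G_++G_-=\lim\log(s^+_{j+2}/s^+_j)=\log\Lambda$. So $G$ increases strictly around $\mathcal C$, by $2\log\Lambda$ in total, which proves the claim.

By Proposition 3, exactly two values of $\varepsilon$ modulo powers of $\Lambda$ give a multiple zero. Elsewhere, $N$ is locally constant. A double zero splits into 0 or 2 simple zeros, and a triple zero into 1 or 3. Each jump of $N$ is therefore at most 2. By (8), two consecutive jumps add up to 4, so both equal 2.

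For $a=0$, the last statement follows from $\Phi_{\varepsilon/\lambda}(s)=-\lambda^{-4}\Phi_\varepsilon(\lambda s)$. ∎

## 4 The cascade in nonlinear problems

### 4.1 Passage near the singular surface

From now on $\Lambda=\Lambda(a)$. For $b$ near $w_*$, let $\Lambda_b$ be the constant associated with the singular control $\alpha(0,b)/\beta(0,b)$.

At an upward zero of a solution of (1), use the coordinates $\zeta=\dddot\phi$, $q=(\ddot\phi/\zeta^2,\dot\phi/\zeta^3)$ and $w$. Rescale time by $\zeta$ and $\phi$ by $\zeta^4$. For $u=\pm1$, the resulting system is analytic in $\zeta$, including at $\zeta=0$, where it is the model with coefficients frozen at $w$.

Since the positive zeros of $F$ are simple, the return map $P(\zeta,q,w)$ is analytic near the fixed point of Proposition 1. For each $b$ near $w_*$, it has a fixed point $(0,q(b),b)$. The eigenvalues there are $\Lambda_b$, the two multipliers of Proposition 1, and 1.

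We use Poincaré's linearisation of unstable curves, with parameters [13]. It applies to an analytic family of fixed points of an analytic map that have a simple eigenvalue $\Lambda_b>1$ and all other eigenvalues in the closed unit disc. It provides an analytic family of curves $\Gamma(\cdot,b)$, with a prescribed unstable eigenvector as tangent, such that

$$P(\Gamma(r,b))=\Gamma(\Lambda_br,b).$$

To first order, one return changes $w$ by the return time multiplied by $g(0,b)$. We can therefore normalise the eigenvector so that, along $\Gamma$,

$$\zeta=\chi(b)r+O(r^2),\qquad w=b+r\,g(0,b)+O(r^2),\qquad\chi(w_*)=F'''(1). \tag{10}$$

For $r>0$, the solution through $\Gamma(r,b)$ leaves $(0,b)$ with infinitely many switchings. We call it the *outgoing arc* $(r,b)$. *Incoming arcs* are defined by reversing time, and each statement below has a reversed counterpart.

Take $(r,b,e)\mapsto\Gamma(r,b)+(0,e,0)$ as a chart. The sets $\{r=0\}$ and $\{e=0\}$ are invariant, and $P$ preserves $b$ on both. Hence, in an adapted norm,

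$$r^+=\Lambda_br\,(1+O(|e|)),\qquad b^+=b+O(r|e|),\qquad|e^+|\le\Lambda^{-3}|e|. \tag{11}$$

Fix $\bar r$, small compared with $\delta$, such that (11) and $\Lambda^{1/2}r\le r^+\le\Lambda^2r$ hold for $0\le r\le\bar r$ and $|b-w_*|,|e|\le\bar r$.

A *blow-up* is a sequence of solutions, times $t^0$ and scales $\ell\to0$, with $w^0:=w(t^0)\to w_*$ and $\|z(t^0)\|=O(\ell)$. We omit the index of the sequence. Along a subsequence, $\ell^{-4}\phi(t^0+\ell s)$ converges in $C^3_{\rm loc}$ to a solution $\Phi$ of (2).

**Proposition 5** *Suppose that the limit of a blow-up escapes, with data $(\rho,\tau)$. Number the returns $(r_j,b_j,e_j)$ like the upward zeros of the limit. Far enough along the sequence, they obey (11) from a fixed index on, until $r_j$ exceeds $\bar r$. If $r_J\le\bar r$ stays bounded away from zero, then $J=O(\log(1/\ell))$ and*

$$r_J=\ell\rho\,\Lambda_{w^0}^J\,(1+o(1)),\qquad b_J=w^0+\ell\tau g_*+o(\ell),\qquad e_J=o(\ell). \tag{12}$$

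For a fixed large $i$, the convergence of the blow-up and (10) give

$$r_i/\ell\to\hat r_i,\qquad(b_i-w^0)/\ell\to(s_i-\hat r_i)\,g_*,$$

and $|e_i|<\bar r$. By (11), the later returns satisfy $|e_j|\le C\Lambda^{-3j}$ and $r_j\le C\ell\Lambda^{2j}$. Summing, $|b_j-b_i|\le C\ell\Lambda^{-i}$ for $j\ge i$, with $C$ independent of $i$. The orbit can therefore leave the chart only through $r>\bar r$.

The bounds on $r^+/r$ give $J=O(\log(1/\ell))$ and $\Lambda^{-2J}=O(\ell)$. Hence $e_J=O(\ell^{3/2})$. Finally,

$$r_J=r_i\,\Lambda_{w^0}^{J-i}\,\big(1+O(J\ell)+O(\Lambda^{-3i})\big).$$

Letting first $\ell\to0$ and then $i\to\infty$, and using (7), we obtain (12). ∎

**Proposition 6** *(a) A solution that passes through $(0,b)$, with $b$ near $w_*$, and has $z\ne0$ immediately afterwards, is an outgoing arc.*

*(b) Suppose that a sequence of solutions converges, uniformly near $t=0$, to a singular arc through $(0,w_*)$. Then $z(0)=0$ for all but finitely many of them.*

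For (a), apply Proposition 5 with $b$ in place of $w_*$. Blow up at the last time, in a fixed short interval, at which $\|z\|=\ell$. The limit has $\|Z\|\ge1$ for $s\ge0$, so it escapes. By (12), the solution contains points converging to some $\Gamma(r,b)$ with $r>0$. It therefore contains that point, and uniqueness identifies it with the arc.

If (b) fails, blow up at $t=0$ with $\ell=\|z(0)\|$. Depending on the sign of $W(0)$, the limit escapes forwards or backwards. By Proposition 5 and (10), $\|z\|$ then reaches any small fixed size within a comparable time. This contradicts the convergence to a singular arc. ∎

By (a), $\xi_*$ consists of an incoming arc $(r_-^*,w_*)$ followed by an outgoing arc $(r_+^*,w_*)$. We choose the representatives $r^*_\pm$ much smaller than $\bar r$, and call the corresponding switchings, and their perturbations, the *exits*. From now on, $\Phi_\varepsilon$, $N$ and $\varepsilon_k$ refer to $\rho_\pm=r_\pm^*$.

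**Proposition 7** *Consider a family of solutions, labelled by $\varepsilon>0$, that tends uniformly to $\xi_*$ as $\varepsilon\to0$. Suppose that every sequence with $\varepsilon\to0$ has a subsequence admitting a blow-up with a passing limit $\Phi$, such that*

$$\varepsilon/\ell\to\varepsilon(\Phi),\qquad|w^0-w_*|\log\ell\to0. \tag{13}$$

*Then the family follows a cascade of ratio $\Lambda$, with the sequence $\varepsilon_k$ of Proposition 4. For all small $\varepsilon$, the number of switchings is $4\log(1/\varepsilon)/\log\Lambda+O(1)$.*

Changing $\ell$ by a bounded factor and extracting a subsequence, we may take $\ell=\Lambda^{-J}$ with $J$ an integer. The forward exit is one of the returns of Proposition 5, say the one with index $J'$. By (12) and (13), $\rho_+\Lambda^{J'-J}\to r_+^*$. We may thus take $\rho_+=r_+^*$, and then $J'=J$. The same holds backwards. Hence $\Phi$ is a translate of $\Phi_{\hat\varepsilon}$, where $\hat\varepsilon=\lim\varepsilon\Lambda^J$.

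Suppose that $\hat\varepsilon$ is not one of the $\varepsilon_k$. On bounded intervals of rescaled time, the zeros are then simple and match those of $\Phi$. Each further return adds two simple zeros, and the number of zeros beyond the exits is constant. By (8), the total is

$$\mathrm{const}+N(\hat\varepsilon)+4J=\mathrm{const}+N(\varepsilon).$$

Since the sequence was arbitrary, Definition 1 holds with any fixed $\eta>0$ for large $k$. It therefore holds with some $\eta_k\to0$.

If $\hat\varepsilon$ is one of the $\varepsilon_k$, the multiple zero contributes at most three zeros. This gives the last statement. ∎

### 4.2 The main result

Write $b=(\bar b,\mu)$ and $X=(r_-,r_+,\sigma,\bar b)\in\mathbb R^{d+2}$. Continue the incoming arc $(r_-,b)$ back to time $-\delta$, and the outgoing arc $(r_+,S^\sigma b)$ on to time $\delta$. Let $\mathcal F(X,\mu)$ be the value of $\mathcal B$ at these two endpoints.

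This shooting function is $C^1$ near $X_*=(r_-^*,r_+^*,0,\bar w_*)$, for both signs of $\sigma$. Its zeros describe solutions of Problem 1 when $\sigma\ge0$.

**Assumption 2** *The matrix $\partial_X\mathcal F(X_*,0)$ is invertible, and the resulting branch $X(\mu)$ of zeros satisfies $\sigma'(0)\neq0$.*

We orient the parameter so that $\sigma'(0)<0$.

**Theorem 1** *Let (1) be analytic, with $\beta>0$ and $|a|<1$, and let Assumptions 1 and 2 hold. There is a uniform neighbourhood $\mathcal U$ of $\xi_*$ with the following properties for small $|\mu|$.*

1. *For $\mu\le0$, Problem 1 has exactly one solution in $\mathcal U$. It chatters into and out of a singular arc of length $\sigma(\mu)$.*
2. *For $\mu>0$, it has at least one solution in $\mathcal U$. Every such solution is bang-bang, with $4\log(1/\mu)/\log\Lambda(a)+O(1)$ switchings.*
3. *These solutions, labelled by $\varepsilon=-\sigma(\mu)$, follow a cascade of ratio $\Lambda(a)$. Its thresholds satisfy*
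$$\frac{\mu_k}{\mu_{k+2}}\to\Lambda(a),\qquad\text{and}\qquad\frac{\mu_k}{\mu_{k+1}}\to\lambda=4.1301\ldots\quad\text{if }a=0.$$
4. *Let $t(\mu)$ be the time component of $\bar b(\mu)$. If $\mu\downarrow0$ and $-\sigma(\mu)\Lambda^J\to\hat\varepsilon>0$ with $J$ an integer, then $\Lambda^{4J}\phi(t(\mu)+\Lambda^{-J}s)\to\Phi_{\hat\varepsilon}(s)$ in $C^3_{\rm loc}$.*

The proof has three steps.

*Classification of nearby solutions.* Take any sequence of solutions of Problem 1 converging to $\xi_*$. Suppose first that $z$ vanishes somewhere on each. All the zeros of $z$ tend to $t=0$, whereas an outgoing arc keeps $z\ne0$ for a time bounded below. By Proposition 6(a), each solution consists of an incoming arc, a singular arc and an outgoing arc. Its data solve $\mathcal F=0$, so they equal $X(\mu)$, and $\mu\le0$.

Suppose instead that $z$ never vanishes. Blow up at a minimum of $\|z\|$, with $\ell$ equal to that minimum. The limit $\Phi$ is passing. The boundary condition is a $C^1$ equation in the coordinates $(r_\pm,b_\pm,e_\pm)$ of the two exits. By (12) and its reversed counterpart,

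$$b_-=w^0+\ell\tau_-g_*+o(\ell),\qquad b_+=S^{-\ell\varepsilon(\Phi)}b_-+o(\ell),\qquad e_\pm=o(\ell).$$

Hence $X=(r_-,r_+,-\ell\varepsilon(\Phi),\bar b_-)$ satisfies $\mathcal F(X,\mu)=o(\ell)$. By Assumption 2, $X=X(\mu)+o(\ell)$. In particular,

$$\sigma(\mu)=-\ell\,\varepsilon(\Phi)+o(\ell). \tag{14}$$

Proposition 3 gives $\varepsilon(\Phi)>0$. Therefore $\mu>0$, $\ell$ is comparable to $\mu$, and $|w^0-w_*|=O(\mu)$. Thus (13) holds with $\varepsilon=-\sigma(\mu)$.

*Consequences.* The classification shows that $\xi_*$ is an isolated solution for $\mu=0$. Let $\mathcal U$ be a small closed ball containing no other. By compactness, the solutions in $\mathcal U$ tend to $\xi_*$ as $\mu\to0$. Item 1 follows.

Proposition 7 gives item 3 and the count in item 2. Its proof identifies the limit in item 4 up to a translation. The translation is fixed by $\bar b_-=\bar b(\mu)+o(\ell)$.

*Existence for $\mu>0$.* Fix a small $\eta>0$, and let $K_\mu$ be the convex set of all $X$ with

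$$|r_\pm-r_\pm(\mu)|\le\eta,\qquad|\sigma-\sigma(\mu)|+|\bar b-\bar b(\mu)|\le\tfrac12|\sigma(\mu)|.$$

For $X\in K_\mu$, Proposition 3 provides a passing solution with data $(r_-,r_+,0,\sigma)$. Solve (1) starting from $w=b$, with $z$ equal to the jet of that solution at $s=0$.

After rescaling by a power $\ell$ of $\Lambda$ comparable to $\mu$, these passing solutions range over a compact set. Proposition 5 thus applies uniformly on $K_\mu$. The solution keeps $z\ne0$, its exits depend continuously on $X$, and their coordinates are

$$\tilde r_\pm=r_\pm+o(1),\qquad\tilde b_-=b+o(\mu),\qquad\tilde b_+=S^\sigma b+o(\mu),\qquad\tilde e_\pm=o(\mu).$$

With $\tilde X=(\tilde r_-,\tilde r_+,\sigma,\bar b)$, the boundary condition reads $\mathcal F(\tilde X,\mu)+\mathcal E(X)=0$, where $\mathcal E$ is continuous and $o(\mu)$. Consider the map

$$X\mapsto X-\tilde X+\mathcal F(\cdot,\mu)^{-1}(-\mathcal E(X)).$$

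Its values differ from $X(\mu)$ by $o(1)$ in the first two components and by $o(\mu)$ in the others. It therefore sends $K_\mu$ into itself, and has a fixed point by Brouwer's theorem. This gives a solution of Problem 1. Its exits tend to those of $\xi_*$, so it lies in $\mathcal U$ for small $\mu$. ∎

Theorem 1 covers every extremal near $\xi_*$. It thus describes the optimal controls whenever their extremals converge to $\xi_*$. In a strictly convex problem, the extremal that it constructs is the unique optimum.

## 5 Case studies

The inverter problem of [1, Eq. (13)] is to minimise $\int_0^T(v-v_r)^2dt$ over the periodic solutions of

$$LC\ddot v+RC\dot v+v=u,\qquad|u|\le\bar u.$$

Rescaling $u$ and $v$, we write this as $Dv=u$ with $|u|\le1$, where $D=\partial_t^2+c_1\partial_t+c_0$ and $c_0,c_1>0$. Let $f=Dv_r$ be the input that would give perfect tracking.

The problem is strictly convex. Its solution is characterised by $u\in\operatorname{Sgn}\phi$, where $\phi$ is periodic and $D^*\phi=v_r-v$, with $D^*=\partial_t^2-c_1\partial_t+c_0$. Equivalently,

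$$DD^*\phi=f-u,\qquad u\in\operatorname{Sgn}\phi. \tag{15}$$

Where $f$ is analytic, this has the form (1), with $w=(t,\mu)$ and singular control $f$. It is also the optimality condition for the convex functional

$$\tfrac12\|D^*\phi\|_{L^2}^2+\|\phi\|_{L^1}-\langle f,\phi\rangle. \tag{16}$$

The analogue of $W$ is $V(\psi)=\dot\psi\,D^*\psi-\psi\,D^*\dot\psi-c_1\psi\,D^*\psi$. It satisfies

$$\frac{d}{dt}V(\psi)=(D^*\psi)^2-\psi\,DD^*\psi. \tag{17}$$

For a solution of (15), the right-hand side is $(D^*\phi)^2+|\phi|-f\phi$. Since $V$ vanishes at multiple zeros, we obtain the following property.

**(Z)** *If $|f|\le1$ between two multiple zeros of $\phi$, then $\phi$ vanishes identically between them.*

### 5.1 Case study 1 - Square-wave reference

**Theorem 2** *Let $R,L,C>0$, and let $v_r$ be the symmetric square wave of period $T$ and amplitude $a\bar u$, with $0<a<1$. There is $T_c>0$ with the following properties.*

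1. *For $T\ge T_c$, the optimal input chatters, and tracking is exact on an interval of length $(T-T_c)/2$ in each half-period.*
2. *For $T$ slightly below $T_c$, the optimal input has finitely many switchings. As $T\uparrow T_c$, it follows in each half-period a cascade of ratio $\Lambda(a)$, with $\varepsilon=(T_c-T)/2$.*

*In particular, whatever the values of $R$, $L$ and $C$, the thresholds satisfy*

$$\frac{T_c-T_k}{T_c-T_{k+2}}\to\Lambda(a).$$

Consider first a single upward step at $t=0$, on the whole line. Then $f$ equals $a\operatorname{sgn}t$ plus a nonzero combination of the Dirac mass at the origin and its derivative. The functional (16) is coercive on $H^2(\mathbb R)\cap L^1(\mathbb R)$. Its minimiser $\phi_\infty$ solves (15), and is nonzero because of the Dirac terms.

Its jet tends to zero at infinity, by (15) and interpolation. Proposition 6(b), applied to translates, shows that $\phi_\infty$ has compact support. (Compact support for functionals of this type goes back to [14].) By (Z), $t=0$ is not a multiple zero. The support is therefore $[-\theta_-,\theta_+]$ with $\theta_\pm>0$, and, again by (Z), all its interior zeros are simple.

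Put $T_c=2(\theta_-+\theta_+)$. For $T\ge T_c$, the sum $\sum_k(-1)^k\phi_\infty(t-kT/2)$ solves (15). With Proposition 6(a), this proves item 1.

Let $\mu=T_c-T$, and centre Problem 1 at $t=\theta_+$. Let $\mathcal B$ express $\phi(t+T/2)=-\phi(t)$, after continuing the solution through the next step. This map is $C^1$, even if a switching coincides with the step. Indeed, $\phi$ is jointly $C^1$ in time and data, so its simple zeros are $C^1$ functions of the data. By linearity, the final jet is a smooth function of the data and of these zeros.

Assumption 1 holds. The translates of $\phi_\infty$ give zeros of $\mathcal F$ with $\sigma=-\mu/2$. It remains to prove that $\partial_X\mathcal F$ is invertible.

A vector in its kernel varies the phases and the junction times of the two arcs. It produces a first variation $\psi$ of $\phi$, on the half-period between two consecutive singular points, such that

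$$DD^*\psi=-\sum_j\frac{2\psi(t_j)}{|\dot\phi(t_j)|}\,\delta_{t_j},$$

where the $t_j$ are the switching times. By (17), $V(\psi)$ is nondecreasing, and grows at least at the rate $(D^*\psi)^2$.

Differentiating $\Gamma(r\Lambda^{-j},b)$ shows that $\psi^{(i)}=O(\Lambda^{-(3-i)j})$ at the $j$-th return towards either end. Hence $V(\psi)\to0$ at both ends, so $D^*\psi=0$. Since $\psi$ and $\dot\psi$ also tend to zero, $\psi=0$.

No switching time therefore moves to first order. By (10), the returns occur at distance $r\Lambda^{-j}+O(r^2\Lambda^{-2j})$ from the junction. Both the junction times and the phases are thus unchanged, and the kernel is trivial. Theorem 1 now gives item 2. ∎

### 5.2 Case study 2 - Sinusoidal reference

For a sinusoidal $v_r$, we choose the unit and the origin of time so that $f=m\sin t$. The *modulation index* $m$ is the input amplitude needed for perfect tracking, divided by $\bar u$. Tracking is exact if and only if $m\le1$.

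**Theorem 3** *Let $R,L,C$ and the reference frequency be arbitrary positive numbers.*

1. *The optimal input chatters for all $m$ slightly above 1, and is a square wave for all large $m$.*
2. *There is $m_c>1$ such that it chatters at $m_c$ and has finitely many switchings for every $m>m_c$.*
3. *As $m\downarrow m_c$, it follows a cascade around each zero of $f$, with $\varepsilon_{k+1}=\varepsilon_k/\lambda$. The label satisfies $\varepsilon(m)\sim K(m-m_c)^\nu$ for some $K>0$ and some rational $\nu\ge1$. Hence*
$$\frac{m_k-m_c}{m_{k+1}-m_c}\to\lambda^{1/\nu}.$$

The operator $DD^*$ has only terms of even order. By uniqueness, the solution $\phi_m$ of (15) is odd about $0$ and even about $\pi/2$. It is locally bounded in $W^{4,\infty}$, hence continuous in $m$ with values in $C^3$. Let $\mathcal S$ be the closed set of those $m$ for which $z(0)=0$.

*Item 1.* As $m\downarrow1$, $\phi_m\to0$, so $m\in\mathcal S$ by Proposition 6(b). Suppose that the singular arc extended to $t_m=\arcsin(1/m)$. On $(t_m,\pi/2]$ we would have $DD^*\phi>0$, with zero initial jet. This interval is short, so variation of constants gives $\dddot\phi(\pi/2)>0$, contradicting the symmetry. The arc therefore ends where $f<1$. By (Z) and Proposition 6(a), the input chatters.

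As $m\to\infty$, $\phi_m/m$ tends in $C^3$ to a positive multiple of $\sin t$. Hence $u=\operatorname{sgn}\sin t$ for large $m$, and $\mathcal S$ is bounded.

*Item 2.* Put $m_c=\max\mathcal S$. For $m>m_c$, oddness and (Z) show that $z\neq0$ wherever $|f|\le1$. Near a zero of $z$ with $|f|>1$, the derivative $\phi^{(4)}$ has a strict sign. All zeros of $\phi$ are therefore isolated.

At $m=m_c$, the origin is the only multiple zero in $[-t_m,t_m]$. Otherwise $\phi$ would vanish near the origin, and Proposition 6(b) would make $m_c$ an interior point of $\mathcal S$. Thus $\phi_{m_c}$ has a singular arc of length zero, with $a=0$ and the zero structure of Assumption 1. It chatters by Proposition 6(a).

*Item 3: definition of the label.* We use convexity in place of Assumption 2. Fix a small $\delta$, and let $\tilde\phi_m$ minimise (16) on $H_0^2(-\delta,\pi+\delta)$. This function is even about $\pi/2$, Lipschitz in $m$ with values in $H^2$, and continuous in $m$ with values in $C^3$. At $m_c$, it equals $\phi_{m_c}$ on $[0,\pi]$ and zero elsewhere.

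By Proposition 6 and (Z), $\tilde\phi_m$ vanishes up to a time $t_+(m)$, which tends to $0$ as $m\to m_c$. It then follows an outgoing arc with $r_+(m)\to r_+^*$. For $m>m_c$ we have $t_+(m)<0$. Otherwise the antiperiodic extension of $\tilde\phi_m|_{[0,\pi]}$ would solve (15) with $z(0)=0$. We set

$$\varepsilon(m)=-2t_+(m).$$

By (10), two consecutive returns of an outgoing arc occur at the times $t_++r+O(r^2)$ and $t_++\Lambda_br+O(r^2)$. For small $r_+^*$, these two times are local coordinates for $(r,t_+)$. They are simple zeros, so they move by at most a constant times the uniform perturbation of the function. It follows that $\varepsilon(m)=O(m-m_c)$.

*Item 3: its expansion.* Between the exit and $\pi/2$, the number of zeros of $\tilde\phi_m$ is bounded uniformly in $m$. Indeed, near each point, some derivative of order at most four has a fixed strict sign for all $m$ close to $m_c$, and Rolle's theorem applies.

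The graph of $m\mapsto(r_+(m),t_+(m))$ is thus described by the existence of a bounded number of switching times such that $u\phi\ge0$ on each arc and $\dot\phi=\dddot\phi=0$ at $\pi/2$. These conditions suffice by convexity. They form a first-order formula in analytic functions restricted to compact boxes.

Functions of one variable defined by such formulae are subanalytic and have Puiseux expansions [15]. Hence $\varepsilon(m)\sim K(m-m_c)^\nu$ with $K>0$ and $\nu$ rational. The bound above gives $\nu\ge1$.

*Item 3: comparison with the periodic solution.* Blow up $\phi_m$ at $t=0$, with $\ell=\|z(0)\|$. The limit $\Phi$ is odd, so $W(0)=0$, and $\Phi$ is passing with $\varepsilon(\Phi)=-2\tau_+$.

Let $\Delta=\phi_m-\tilde\phi_m$ and $\omega=\ell+|t_+(m)|$. At $0$ and $\pi$ we have $\Delta^{(i)}=O(\omega^{4-i})$. By (17) and the monotonicity of $\operatorname{Sgn}$,

$$\int_0^\pi(D^*\Delta)^2dt\le\big[V(\Delta)\big]_0^\pi=O(\omega^5).$$

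Hence $\Delta=O(\omega^{5/2})$ uniformly on $[0,\pi]$.

By (12), the exit of $\phi_m$ is within $o(\ell)$ of an outgoing arc that starts at time $\ell\tau_+$. Comparing the two return times used above, we obtain $t_+(m)=\ell\tau_++o(\omega)$. Thus $\varepsilon(m)/\ell\to\varepsilon(\Phi)$. The Puiseux expansion gives $(m-m_c)\log\ell\to0$. So (13) holds, and Propositions 4 and 7 complete the proof. ∎

We finally return to the numerical example of [1]. By symmetry and (15), an optimal input with only two switchings must be $\operatorname{sgn}\sin t$. The Fourier series of $\phi$ shows that the necessary condition $\dot\phi(0)\ge0$ then reads

$$m\ge\frac4\pi\sum_{k=1,3,5,\dots}\frac{|D(\mathrm i)|^2}{|D(\mathrm ik)|^2},$$

where $D(\cdot)$ is the characteristic polynomial. For the data in [1, Table 2], $m\approx1.42$, while the right-hand side is about $1.46$. Its first two terms already exceed $1.43$. The exact optimum in that example therefore has additional switchings.

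The zeros of $f$ fall at about $0.17$ and $0.67$ of the period. These are the two instants at which [1] reports the bursts, and the centres of the cascade in Theorem 3.

## 6 Conclusions

Under Assumptions 1 and 2, the collapse of an unsaturated singular arc of intrinsic order two, satisfying the strict Kelley condition, connects chattering extremals to finitely switching ones through a geometric cascade. Its ratio depends only on the singular control, and its shape on two further phases. For the inverter, such a cascade occurs with every RLC filter, both for square waves below the supply voltage and for sinusoids.

Three points remain open. We have not proved that $\nu=1$ in Theorem 3. We have not excluded repeated changes in the number of switchings inside the narrow windows of Definition 1. In nonconvex problems, we do not prove that the continued extremal is unique or optimal.
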